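# Instance-optimal Personalized PageRank estimation for many node pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized PageRank (PPR) scores a target node by the probability that a short random walk from a source node ends there. When many source/target pairs must be scored, work can be shared. Vial and Subramanian bounded the cost of one sharing scheme by a measure of clustering among the sources. This leaves open how much sharing a given graph permits.

We answer this question for every directed graph and every set of pairs. We define a clustering quantity $\Gamma$ and show that, up to constant factors, it equals the optimal number of graph queries on the instance plus the number $N$ of sources and targets. We give one algorithm that estimates all pairs with $O(\Gamma\log N)$ queries on every instance, and we prove that the factor $\log N$ is unavoidable. Our bound is never worse in order than that of Vial and Subramanian, and it can be polynomially better. It also improves their matrix approximation guarantee.

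## 1 Introduction

Applications of PPR, such as recommendation and personalized search, rarely need just one score. They need the scores of many candidates for many users, and nearby users and candidates depend on the same parts of the graph. How much can this overlap save? Can an algorithm obtain the full saving without knowing the graph in advance?

Vial and Subramanian [13] studied one way to exploit the overlap. They run dynamic programming (DP) forward from each source and backward from each target, and then share random walks among the sources. Their main theorem says that about $w\|\Sigma\|_{\infty,1}$ walks are sampled. Here $w$ is the number needed per source, and $\|\Sigma\|_{\infty,1}$ is small when the sources are clustered. The theorem needs a lower bound on $w$, and it does not say whether another method could do better.

**Our contributions:** We replace this guarantee by one that is optimal on every instance.

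1. In Section 4, we rewrite the three-stage estimator of [13] as fixed lists of requests, one for each source and one for each target.
2. In Section 5, we show how to schedule these lists jointly. The resulting algorithm makes $O(\Gamma\log N)$ queries (Theorem 1). This implies the bound of [13] without its assumption on $w$, and on some instances it replaces $k^3$ by $k^2\log k$. For $l\times l$ matrix approximation, it replaces the factor $l^{3/2}\|\Sigma\|_{\infty,1}$ of [13] by $l\|\Sigma\|_{\infty,1}$.
3. In Section 6, we show that every correct algorithm needs $\Omega(\Gamma)-N$ queries on every instance, even if it was designed for that instance (Theorem 2). Such a tailored algorithm can achieve $O(\Gamma)$, but no single algorithm can avoid the factor $\log N$ (Theorem 3).

Sections 2 and 3 cover definitions and earlier work, and Section 7 concludes. Most proofs are in the appendices.

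## 2 Preliminaries

Let $G=(V,E)$ be a simple directed graph with $n$ nodes, $m$ edges and positive out-degrees, and let $\bar d=m/n$. For $U\subset V$, write $\mathrm{vol}_{\rm out}(U)$ and $\mathrm{vol}_{\rm in}(U)$ for the sums of out-degrees and in-degrees over $U$. Fix $\alpha\in(0,1)$. Implicit constants depend only on $\alpha$.

At each step, a *walk* stops with probability $\alpha$ and otherwise moves to a uniform out-neighbor. The PPR $\pi_s(t)$ is the probability that a walk from $s$ stops at $t$. Give a path $v_0,\dots,v_k$ (repetitions allowed) the *weight* $\prod_{i<k}(1-\alpha)/d_{\rm out}(v_i)$. Then $\pi_s(t)$ is $\alpha$ times the total weight of the paths from $s$ to $t$.

An *instance* consists of $G$, a threshold $\delta\in[0,1]$, and a nonempty set of pairs $\mathcal D\subset V\times V$. Let $S$ and $T$ be the sources and targets occurring in $\mathcal D$, and set
$$N=|S|+|T|,\qquad \mu(s,t)=\max\{\pi_s(t),\delta\}.$$
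An estimate of $\pi_s(t)$ is *$\epsilon$-accurate* if its error is at most $\epsilon\mu(s,t)$. The setting of [13] is $\mathcal D=S\times T$ with $\delta>0$.

A *query* returns the in-degree, out-degree, $i$-th in-neighbor or $i$-th out-neighbor of a node. Adjacency lists are ordered arbitrarily. A *local* algorithm is not told $n$, and it queries only nodes of $S\cup T$ and nodes returned earlier. A *global* algorithm knows $V$, may query any node, and may also test whether an edge is present. An algorithm is *valid* if, on every graph, each individual estimate is $\frac12$-accurate with probability at least $\frac23$.

We use the Bernstein and Chernoff bounds [8] in the following form. Let $Z$ be a nonnegative constant plus a sum of independent variables in $[0,u]$, and let $\mathbb EZ=\pi$. For $x>0$ and $h>\pi$,
$$\mathbb P[|Z-\pi|\ge x]\le 2\exp\Big(-\frac{x^2}{2u(\pi+x/3)}\Big),\qquad \mathbb P[Z\ge h]\le\Big(\frac{e\pi}{h}\Big)^{h/u}.\tag{1}$$

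## 3 Related Work

Earlier results can be grouped by how many PPR values they estimate.

For an entire row or column of the PPR matrix, the basic tools are the forward and backward DP of [2, 1]. FORA [14] combines forward DP with walks. Tight or nearly tight worst-case and average-case bounds appear in [3, 9].

For one pair, `Bidirectional-PPR` [11] combines backward DP with walks, and it is optimal on average in the adjacency-list model [3]. Thorup and Wang [12] proved instance optimality for global PageRank on a broad class of graphs. The work closest to ours is by Bertram, Jensen, Thorup, Wang and Yan [4]. Their algorithm `TriPPR` is instance-optimal for one pair, in running time and up to polylogarithmic factors, when $n$ is unknown or the graph is sparse. For one pair, our $\Gamma$ is essentially their complexity measure. Our lower bound follows the approach of [3, 4, 12], which is to rewire edges that an algorithm is unlikely to see.

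For many pairs, our starting point is [13], from which we take the three-stage estimator and the shared pools of walks. Similar sample reuse occurs in policy evaluation [7]. We know of no earlier instance-wise lower bound for many pairs. Optimality for each pair does not imply it for the set, because a direction of search that is expensive for one pair may serve all the others (Proposition 2).

Our scheduling rule adapts the classical 2-approximation for vertex cover, which has also been used for covering with submodular cost [10] and for bidirectional heuristic search [5]. Our stopping test is in the spirit of [6].

## 4 Single node pair estimation

We first describe the primitive. Since we count queries, we can run each DP to convergence on the explored set.

For a source $s$ and a set $U\subset V$, let $p^s(v)$ be $\alpha$ times the weight of the paths from $s$ to $v$ that lie in $U$. For $v\notin U$, let $r^s(v)$ be the weight of the paths from $s$ to $v$ that lie in $U$ except for their last node. Set $r^s=0$ on $U$.

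For a target $t$ and a set $W\subset V$, let $p^t(v)$ be $\alpha$ times the weight of the paths from $v$ to $t$ that lie in $W$. For $v\notin W$, let $r^t(v)$ be the weight of the paths from $v$ to $t$ that lie in $W$ except for their first node. Set $r^t=0$ on $W$.

Split a path at its first node outside $U$, or (as in [9]) at its last node outside $W$. This gives the usual invariants
$$\pi_s(v)=p^s(v)+\sum_u r^s(u)\pi_u(v),\qquad \pi_v(t)=p^t(v)+\sum_u\pi_v(u)r^t(u).\tag{2}$$
Since $\pi_v(v)\ge\alpha$, they imply
$$\alpha r^s(v)\le\pi_s(v),\qquad \alpha r^t(v)\le\pi_v(t).\tag{3}$$
Combining the two invariants gives
$$\pi_s(t)=p^t(s)+\langle p^s,r^t\rangle+\sum_v r^s(v)\,\mathbb E_{Y\sim\pi_v}[r^t(Y)].\tag{4}$$
The vectors $p^s,r^s$ solve a linear system determined by the out-lists of $U$. Likewise, $p^t,r^t$ are determined by the in-lists of $W$ and the out-degrees of the nodes in those lists.

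For each node $v$, let $Y_{v,1},Y_{v,2},\dots$ be the endpoints of independent walks from $v$. These are common to all sources and are sampled only when needed. A *request* is a query or one variable $Y_{v,a}$. Ties below are broken by a fixed order on node labels.

> **Algorithm 1 (source $s$).** Set $U=\emptyset$ and request $d_{\rm out}(s)$. In phase $i=0,1,2,\dots$:
> 1. While some $v$ has $2^ir^s(v)\ge d_{\rm out}(v)$, add $v$ to $U$, and request its out-neighbors and their out-degrees.
> 2. For each $v$ with $r^s(v)>0$, request $Y_{v,1},\dots,Y_{v,k_v}$, where $k_v=\lceil 2^ir^s(v)\rceil$.

> **Algorithm 2 (target $t$).** Set $W=\emptyset$. In phase $j=0,1,2,\dots$: while some $v$ has $r^t(v)>2^{-j}$, add $v$ to $W$, and request its in-degree, its in-neighbors and their out-degrees.

Each residual eventually vanishes, because $G$ is finite. We call the final state phase $\infty$ and put $2^{-\infty}=0$. Using the vectors at the ends of phases $i$ and $j$, define
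$$Z_{ij}(s,t)=p^t(s)+\langle p^s,r^t\rangle+\sum_{v:\,r^s(v)>0}\frac{r^s(v)}{k_v}\sum_{a=1}^{k_v}r^t(Y_{v,a}).\tag{5}$$
By (4), its mean is $\pi_s(t)$. Its random summands are independent and lie in $[0,2^{-i-j}]$. It is exact if $i$ or $j$ is infinite.

Let $\mathcal L_s$ and $\mathcal L_t$ list the requests of the two algorithms in order, with repetitions deleted. (A node in $S\cap T$ has two lists.) These finite lists depend on $G$ but *not on the outcomes of the walks*. Each entry can be computed from the answers to earlier entries.

Let $i_s(x)$ be the last phase completed using only the first $x$ entries of $\mathcal L_s$. It equals $-1$ if phase 0 is incomplete, and $\infty$ if the list has at most $x$ entries. Define $j_t(x)$ in the same way. Both functions are nondecreasing.

## 5 Many node pair estimation

### 5.1 Scalar estimation viewpoint

For thresholds $\theta\in[0,1]^S$ and $\rho\in[0,1]^T$, define
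$$F(\theta)=\sum_{v\in V}\min\Big\{d_{\rm out}(v),\ \max_{s\in S}\frac{\pi_s(v)}{\theta_s}\Big\},\qquad B(\rho)=\mathrm{vol}_{\rm in}\Big(\bigcup_{t\in T}\{v:\pi_v(t)>\rho_t\}\Big),$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. The maximum in $F$ and the union in $B$ charge a shared part of the graph only once. Thus $F$ is small for clustered sources, and $B$ is small for clustered targets. For $\lambda\ge1$, let
$$\Gamma_\lambda=N+\inf\big\{F(\theta)+B(\rho):\ \theta_s\rho_t\le\mu(s,t)/\lambda\ \text{ for all }(s,t)\in\mathcal D\big\},\qquad\Gamma=\Gamma_1.\tag{6}$$
Dividing $\theta$ by $c\ge1$ shows that $\Gamma_{c\lambda}\le c\,\Gamma_\lambda$.

The best thresholds depend on all the pairs together, and on the unknown PPR values. Our algorithm does not compute them. When a pair is unresolved, it buys one *new* request on each of that pair's two sides. The best choice of thresholds must pay for at least one of the two.

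Set $L=22\epsilon^{-2}\ln(2N^4/p_{\rm fail})$. A pair $(s,t)$ *passes* at $(i,j)$ if
$$i\ge0\quad\text{and}\quad\max\{Z_{ij}(s,t),\delta\}\ge L2^{-i-j}.$$
All answers are stored in one cache, so no request is executed twice. The "first $x$ entries" of a shorter list means the whole list.

> **Algorithm 3.** For $b=1,2,4,\dots$:
> 1. Execute the first $b$ entries of every list.
> 2. Repeat $3Nb$ times:
>    - For each source $s$, let $x_s$ be the largest $x\in\{b,2b,\dots,Nb\}$ such that the first $x$ entries of $\mathcal L_s$ are cached. Define $y_t$ likewise for each target $t$.
>    - If every $(s,t)\in\mathcal D$ passes at $(i_s(x_s),j_t(y_t))$, return the corresponding estimates (5).
>    - Otherwise choose a failing pair $(s,t)$. Execute the first uncached entry of $\mathcal L_s$ and that of $\mathcal L_t$, where these exist.

**Theorem 1.** *Let $\epsilon\in(0,\frac12]$ and $p_{\rm fail}\in(0,1)$. Algorithm 3 is local. On every instance, with probability at least $1-p_{\rm fail}$, all its estimates are $\epsilon$-accurate. Its expected number of queries, including those made by walks, is*
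$$O(\Gamma_L)\le O\big(\Gamma\,\epsilon^{-2}\log(N/p_{\rm fail})\big).$$
*The same bound holds for its expected number of walks.*

*Proof.* See Appendix A. ∎

We now compare this with [13]. The DP stages there take parameters $r^s_{\max},r^t_{\max}\in(0,1]$, common to all sources and all targets. They return nonnegative vectors satisfying (2), with $\|r^s\|_1\le r^s_{\max}$ and $\|r^t\|_\infty\le r^t_{\max}$. The clustering measure of [13] is
$$\|\Sigma\|_{\infty,1}=\sum_v\max_{s\in S}\sigma_s(v),\qquad \sigma_s=r^s/\|r^s\|_1.$$
Let $E_{\rm DP}$ be the number of distinct adjacency-list entries that those stages read.

**Proposition 1.** *For $\delta>0$, $\lambda\ge1$ and every choice of $r^s_{\max},r^t_{\max}$,*
$$\Gamma_\lambda\le 2N+E_{\rm DP}+\frac{\lambda\,r^s_{\max}r^t_{\max}}{\delta}\,\|\Sigma\|_{\infty,1}.\tag{7}$$

**Proposition 2.** *For all large $k$, there is an instance with $\mathcal D=S\times T$, $N=3k$ and $\Gamma=O(k^2)$ on which:*

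1. *the right side of (7) is $\Omega(k^3)$ for every choice of parameters;*
2. *running valid local algorithms separately for each source, or separately for each target, takes $\Omega(k^3)$ expected queries in total.*

*Proofs.* See Appendix B. ∎

Two remarks are in order.

- The scheme of [13] uses $w=c\,r^s_{\max}r^t_{\max}/\delta$. Its guarantee covers all pairs simultaneously when $c$ has order $\epsilon^{-7/3}\log(N/p_{\rm fail})$. Hence Algorithm 3 makes $O(N+E_{\rm DP}+w\|\Sigma\|_{\infty,1})$ queries, even when the parameters of [13] are chosen optimally in hindsight. Theorem 5.1 of [13] assumes that $w$ exceeds the reciprocal of the smallest positive $\sigma_s(v)$. We need no such assumption.
- Theorem 1 counts queries and walks, not arithmetic. A running time of $\tilde O(\Gamma+|\mathcal D|)$ would multiply $k\times k$ Boolean matrices in $\tilde O(k^2)$ time. Indeed, in the three-layer graph encoding the two matrices, the positive PPR values give the product, and $\Gamma\le N+m=O(k^2)$ even for $\delta=0$.

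### 5.2 Matrix approximation viewpoint

Let $|S|=|T|=l$, and let $\Pi$ be the matrix $(\pi_s(t))_{s\in S,t\in T}$.

**Corollary 1.** *Let $\epsilon\in(0,1]$. Run Algorithm 3 on $S\times T$ with $\delta=1/l$ and accuracy $\epsilon/2$. With probability at least $1-p_{\rm fail}$, its output satisfies $\|\hat\Pi-\Pi\|_2\le\epsilon\max\{\|\Pi\|_2,1\}$. For every choice of $r^s_{\max},r^t_{\max}$, its expected number of queries is*
$$O\big(l+E_{\rm DP}+l\,\|\Sigma\|_{\infty,1}\,r^s_{\max}r^t_{\max}\,\epsilon^{-2}\log(2l/p_{\rm fail})\big).$$

*Proof.* With the stated probability, $|\hat\Pi-\Pi|\le\frac\epsilon2(\Pi+\mathbf 1\mathbf 1^{\mathsf T}/l)$ entrywise. Hence $\|\hat\Pi-\Pi\|_2\le\frac\epsilon2(\|\Pi\|_2+1)$. The cost follows from Theorem 1 and (7). ∎

For the same error, the walk bounds of [13] have $l^{3/2}\|\Sigma\|_{\infty,1}$ or $l^2\|\Pi\|_F/\|\Pi\|_2$ in place of $l\|\Sigma\|_{\infty,1}$. We gain a factor $\sqrt l$ over the first. We are never worse than the second, since $\|\Sigma\|_{\infty,1}\le l$.

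## 6 Optimality

The next theorem is the converse of Theorem 1. The algorithm in it may depend on $G$, provided that it remains valid on other graphs.

**Theorem 2.** *Suppose a valid algorithm makes $q$ expected queries on an instance.*

1. *If it is local, then $\Gamma=O(q+N)$.*
2. *If it is global, then $\Gamma=O(\bar d^{\,4}(q+N))$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Consider algorithms whose estimates are, on every graph, simultaneously $\frac12$-accurate with probability at least $\frac23$.*

1. *For every instance, some such local algorithm makes $O(\Gamma)$ expected queries on that instance.*
2. *For every such algorithm, local or global, there are instances with $N$ arbitrarily large and $\bar d\le2$ on which it makes $\Omega(\Gamma\log N)$ expected queries.*

*Proof.* See Appendix D. ∎

Let $\mathrm{OPT}$ be the infimum of the expected number of queries on a given instance, over all valid local algorithms. Theorems 2 and 3 give
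$$\mathrm{OPT}+N=\Theta(\Gamma).$$
The term $N$ is the cost of reading $S$ and $T$. For constant $\epsilon$ and $p_{\rm fail}$, Algorithm 3 is within a factor $O(\log N)$ of $\mathrm{OPT}+N$ on every instance. This ratio is the best possible for simultaneous accuracy, and it does not depend on $n$ or $\delta$.

The same conclusions hold against global algorithms when $m=O(n)$. For denser graphs, some loss is necessary even for one pair, where the sharp factor is $\tilde\Theta(\bar d)$ [4]. We do not claim that our exponent 4 is sharp.

## 7 Conclusions

The quantity $\Gamma$ determines how many queries clustering can save in PPR estimation. Algorithm 3 finds this saving without advance knowledge of the graph, up to a necessary logarithm. Two questions remain: how much arithmetic is needed to attain the query bound, and whether the factor $\bar d^{\,4}$ for global algorithms can be reduced to $\bar d$.

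## Appendix A. Proof of Theorem 1

We use three lemmas. The first finds a small sufficient set of requests. The second shows that Algorithm 3 competes with this set. The third limits the number of estimates that can ever be tested.

**Lemma 1.** *For every $\lambda\ge1$, there are phases $i_s^*,j_t^*\in\{0,1,\dots,\infty\}$ such that $2^{-i_s^*-j_t^*}\le\mu(s,t)/\lambda$ on $\mathcal D$, and the union $\mathcal O$ of all requests made through these phases has size $O(\Gamma_\lambda)$.*

*Proof.* Take $(\theta,\rho)$ feasible in (6) with $F(\theta)+B(\rho)\le\Gamma_\lambda$. Let $i_s^*$ be the smallest phase with $2^{-i}\le\alpha\theta_s/2$. Let $j_t^*$ be the largest phase with $2^{-j}\ge\rho_t/\alpha$, or 0 if there is none. A zero threshold gives phase $\infty$. Then $2^{-j_t^*}\le2\rho_t/\alpha$, which proves the first claim.

Let $g(v)$ be the summand of $F(\theta)$. By (3), throughout the phases $i\le i_s^*$,
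$$2^ir^s(v)\le 4\alpha^{-2}\pi_s(v)/\theta_s.$$
Let $U^*$ be the set of nodes added by at least one source. Each $v\in U^*$ has $d_{\rm out}(v)\le4\alpha^{-2}g(v)$, so $\mathrm{vol}_{\rm out}(U^*)\le4\alpha^{-2}F(\theta)$. The sources request at most $|S|+2\,\mathrm{vol}_{\rm out}(U^*)$ distinct queries.

Walks are requested only at sources and out-neighbors of $U^*$. There are at most $|S|+\mathrm{vol}_{\rm out}(U^*)$ such nodes. At the end of a phase we have $k_v\le d_{\rm out}(v)$ and $k_v\le1+2^ir^s(v)$, so $k_v\le1+4\alpha^{-2}g(v)$. All sources and phases use initial segments of the same pool at $v$. Hence $O(|S|+F(\theta))$ distinct walks are requested.

A target adds no node in phase 0. A node added in a phase $1\le j\le j_t^*$ has $\pi_v(t)>\alpha2^{-j}\ge\rho_t$ by (3). Thus the added nodes have total in-degree at most $B(\rho)$. Each is a target or an in-neighbor of another added node, so there are at most $|T|+B(\rho)$ of them. The targets therefore request at most $|T|+3B(\rho)$ distinct queries. ∎

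**Lemma 2.** *Fix phases $i_s^*,j_t^*$ with request set $\mathcal O$. Suppose that each pair $(s,t)$ passes whenever it is tested with $i\ge i_s^*$ and $j\ge j_t^*$. Then Algorithm 3 executes at most $28\max\{N,|\mathcal O|\}$ requests.*

*Proof.* Let $b$ be the least power of two with $Nb\ge|\mathcal O|$. In each list, the requests through the chosen phase form a prefix of length at most $Nb$. Round each length up to a positive multiple of $b$. The union $\mathcal O'$ of the rounded prefixes has size at most $|\mathcal O|+Nb\le2Nb$.

If $(s,t)$ fails in round $b$, one of its two rounded prefixes is not fully cached. The first uncached entry of that list belongs to $\mathcal O'$, and it is executed. This can happen at most $2Nb$ times, so the algorithm stops by round $b$.

A round $b'$ executes at most $7Nb'$ requests. The total is therefore at most $14Nb\le28\max\{N,|\mathcal O|\}$. ∎

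Every test of $(s,t)$ takes place at a point of the *deterministic* set
$$\mathcal I_{st}=\{(i_s(xb),j_t(yb)):\ b=1,2,4,\dots,\ \ x,y\in\{1,\dots,N\}\}.$$

**Lemma 3.** *For each integer $k$, at most $N^2$ points $(i,j)\in\mathcal I_{st}$ satisfy $i+j=k$.*

*Proof.* Put $\psi(z)=i_s(z)+j_t(z)$. If such a point arises from $b$, then $\psi(b)\le k\le\psi(Nb)$.

If $\psi(b)=k$, monotonicity forces the point to be $(i_s(b),j_t(b))$, and all such $b$ give the same point.

Otherwise $b<z_k\le Nb$, where $z_k$ is the least positive integer with $\psi(z_k)\ge k$. At most $\lceil\log_2N\rceil\le N-1$ powers of two satisfy this. For each of them, $x$ determines the point, since the sum is fixed. The total is at most $1+N(N-1)$. ∎

**Accuracy.** Put $\gamma=e^{-\epsilon^2L/22}=p_{\rm fail}/(2N^4)$. Fix a pair and a finite point $(i,j)\in\mathcal I_{st}$ with $i\ge0$. Abbreviate $\pi=\pi_s(t)$, $\mu=\mu(s,t)$, $Z=Z_{ij}(s,t)$ and $h=L2^{-i-j}$. For each integer $a\ge0$, (1) with $u=h/L$ gives
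$$h\le8\mu2^{-a}\ \Longrightarrow\ \mathbb P[|Z-\pi|>\epsilon\mu]\le2e^{-3\epsilon^2L\mu/(8h)}\le2\gamma^{2^a},\tag{8}$$
$$h>8\mu2^{a}\ \Longrightarrow\ \mathbb P[Z\ge h]\le(e/8)^L2^{-aL}\le\gamma2^{-a}.\tag{9}$$
Successive values of $h$ differ by a factor of two, and each occurs at most $N^2$ times by Lemma 3. Also $|\mathcal D|\le N^2/4$. So, except with probability $\frac14N^4(4\gamma+2\gamma)<p_{\rm fail}$, the following hold for all pairs and all such points:

- if $h\le8\mu$, then $|Z-\pi|\le\epsilon\mu$;
- if $h>8\mu$, then $Z<h$.

In the second case $\delta<h$ as well, so the pair fails. Estimates at infinite phases are exact. Thus every passing estimate is $\epsilon$-accurate. The union bound covers all of $\mathcal I_{st}$, so the dependence of the schedule on the walks does not matter.

**Cost.** Let $\mathcal G_a$ be the event that $|Z-\pi|\le\epsilon\mu$ at all the above points with $h\le2^{-a-1}\mu$. By (8) and Lemma 3,
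$$\mathbb P[\mathcal G_a^c]\le N^4\gamma^{2^{a+4}}\le4^{-a}.$$
On $\mathcal G_a$, every test with $i\ge0$ and $h\le2^{-a-1}\mu$ passes. Indeed, either $\delta=\mu\ge h$, or $\pi=\mu$ and $Z\ge\mu/2\ge h$.

Apply Lemma 1 with $\lambda=2^{a+1}L$, and then Lemma 2. On $\mathcal G_a$, the algorithm executes $O(2^a\Gamma_L)$ requests. Since $\sum_a2^a4^{-a}$ converges, the expected number of requests is $O(\Gamma_L)$.

Finally, a newly requested walk is independent of the past and uses at most $2/\alpha$ queries in expectation. This proves the theorem. ∎

## Appendix B. Proofs of Propositions 1 and 2

The following lemma is also used in Appendix C.

**Lemma 4.** *Suppose nonnegative vectors satisfy (2) for all $s\in S$ and $t\in T$, with every $p^s$ supported on $U$ and every $p^t$ supported on $W$. If $\rho_t\ge\min\{1,\|r^t\|_\infty\}$ for all $t$, then for every $\theta$,*
$$F(\theta)\le\mathrm{vol}_{\rm out}(U)+\sum_u\max_{s\in S}\frac{r^s(u)}{\theta_s},\qquad B(\rho)\le\mathrm{vol}_{\rm in}(W).$$

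*Proof.* For $v\notin U$, (2) gives $\max_s\pi_s(v)/\theta_s\le\sum_u\pi_u(v)\max_sr^s(u)/\theta_s$. Sum this over $v\notin U$, and bound the other summands of $F$ by $d_{\rm out}(v)$. For $v\notin W$, (2) gives $\pi_v(t)\le\min\{1,\|r^t\|_\infty\}\le\rho_t$. ∎

**Proof of Proposition 1.** Let $U$ and $W$ be the nodes whose out-lists and in-lists, respectively, are read by the DP stages of [13]. Take $\rho_t=r^t_{\max}$ and $\theta_s=\min\{1,\delta/(\lambda r^t_{\max})\}$. These thresholds are feasible in (6), and $B(\rho)\le\mathrm{vol}_{\rm in}(W)$ by Lemma 4. If $\theta\equiv1$, then $F(\theta)\le|S|$. Otherwise, use Lemma 4 and $r^s(u)\le r^s_{\max}\sigma_s(u)$. ∎

**Proof of Proposition 2.** Let $S=S_1\cup S_2$ with $|S_1|=|S_2|=|T|=k$, and let $\delta=k^{-2}$. A *fan* is a node with $k^2$ private out-neighbors. The edges are as follows.

- All sources in $S_1$ point to one common fan.
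- Each source in $S_2$ points to its own fan and to a common relay. The relay points to every target.
- Each target has $k^2$ further private in-neighbors.
- Every node still lacking an out-edge points into a separate 2-cycle.

Then $\pi_s(t)=0$ for $s\in S_1$, and $\pi_s(t)=\Theta(1/k)$ for $s\in S_2$. Take $\rho\equiv1$ and $\theta_s=\min_t\mu(s,t)$. The sources in $S_1$ have identical PPR vectors outside $S_1$, so together they contribute at most $k+k^2$ to $F$. Each source in $S_2$ contributes at most $1/\theta_s=O(k)$. Since $B(\rho)=0$, we get $\Gamma=O(k^2)$.

By the preceding proof, the right side of (7) is at least $F+B$ at some common thresholds with $\theta\rho\le\delta$. If $\rho<\alpha$, each target contributes at least $k^2$ to $B$. Otherwise $\theta\le\delta/\alpha$, and each fan contributes $\Omega(k^2)$ to $F$. This proves the first claim.

The same two cases show that every subproblem containing a pair of $S_1\times T$ has $\Gamma=\Omega(k^2)$. By Theorem 2, it needs $\Omega(k^2)$ queries. Splitting by source or by target produces $k$ such subproblems. ∎

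## Appendix C. Proof of Theorem 2

Part 1 follows from part 2. Add disjoint 2-cycles to $G$ until $\bar d\le2$. This changes neither $\Gamma$ nor the execution of a local algorithm.

We now prove part 2. Put $Q=q+N$. The thresholds $\theta\equiv0$ and $\rho\equiv1$ give $\Gamma\le N+m$, so we may assume
$$n\ge400\,\bar d\,Q.$$
We will extract from the algorithm one choice of thresholds that is feasible for all pairs at once.

### C.1 The thresholds

A query *touches* the nodes among its arguments and its answer. It *reads* an edge if it returns that edge from a list or confirms its presence. In the execution on $G$, let $\tau(v)$ be the probability that $v$ is touched, and let $\beta(e)$ be the probability that $e$ is read. Then $\sum_v\tau(v)\le2q$ and $\sum_e\beta(e)\le q$. Define
$$H=\{v:d_{\rm in}(v)+d_{\rm out}(v)\ge n/8\},\qquad K=S\cup T\cup H\cup\{v:\tau(v)\ge1/20\}.$$
We have $|H|\le16\bar d$ and $|K|\le56\bar dQ$.

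Call an edge $e$ *fixed* if $\beta(e)\ge1/20$, or if it has one endpoint in $H$ and the other in $K$. Call all other edges *loose*. Both endpoints of a fixed edge lie in $K$. The number $f$ of fixed edges satisfies
$$f\le20q+2|H||K|=O(\bar d^{\,2}Q).$$

Let $U$ be the set of nodes with at least half of their out-edges fixed. Let $W$ be the set of nodes in $K$ with all of their in-edges fixed. Then
$$U\subset K,\qquad \mathrm{vol}_{\rm out}(U)\le2f,\qquad \mathrm{vol}_{\rm in}(W)\le f.$$
Define $r^s$ and $r^t$ as in Section 4, using these same sets for all sources and targets. Set
$$\rho_t=\min\{1,\|r^t\|_\infty\},\qquad\theta_s=\min\Big\{1,\ \min_{t:\,(s,t)\in\mathcal D,\ \rho_t>0}\frac{\mu(s,t)}{\rho_t}\Big\}.$$
These thresholds are feasible for $\Gamma$.

Finally, let $\beta_v$ be the sum of $\beta(e)$ over the out-edges of $v$, and put
$$\kappa_v=1+\beta_v+d_{\rm out}(v)Q/n,\qquad C=10^6\alpha^{-1}(1-\alpha)^{-3}.$$

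**Lemma 5.** *For all $(s,t)\in\mathcal D$ and $v\notin U$, we have $r^s(v)\rho_t\le C\bar d^{\,2}\kappa_v\,\mu(s,t)$.*

The value $r^s(v)$ is the probability that a walk from $s$ first leaves $U$ at $v$, so $r^s(v)\le1$. The lemma therefore gives $r^s(v)/\theta_s\le C\bar d^{\,2}\kappa_v$ for every $s$, and this bound does not depend on $s$.

All the vectors $r^s$ are supported on the sources and the out-neighbors of $U$. These are at most $|S|+2f$ nodes, and the sum of $\kappa_v$ over them is at most $|S|+2f+q+\bar dQ$. By Lemma 4,
$$\Gamma\le N+3f+C\bar d^{\,2}\big(|S|+2f+q+\bar dQ\big)=O(\bar d^{\,4}Q).$$
It remains to prove the lemma.

### C.2 Proof of Lemma 5

Write $r=r^s(v)$, $\rho=\rho_t$, $\mu=\mu(s,t)$ and $D=d_{\rm out}(v)$. Suppose that $r\rho>C\bar d^{\,2}\kappa_v\mu$. We build a graph $G'$ on $V$ that the algorithm rarely distinguishes from $G$, but whose PPR satisfies $\pi'_s(t)>3\mu$.

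**A loose edge on the target side.** Choose $c\notin W$ with $r^t(c)\ge\rho>0$. Either $c=t$, or $c$ has an edge into $W$, and that edge is fixed. Hence $c\in K$. Since $c\notin W$, it has a loose in-edge $(a,c)$. Looseness implies $a\notin H$.

Let $\varphi$ be the probability that a walk from $s$ visits $c$. The Markov property and (3) give $\mu\ge\varphi\,\pi_c(t)\ge\varphi\alpha\rho$. Thus
$$\varphi<\frac{r}{\alpha C}\le\frac r2.\tag{10}$$
So the paths counted in $r^s(v)$ that avoid $c$ have total weight at least $r/2$. In particular, $v\ne c$.

**Loose edges on the source side.** Since $v\notin U$, more than $D/2$ of its out-edges are loose. If $(v,c)\in E$, then $\varphi\ge r(1-\alpha)/D$, and (10) forces $D\ge4$. In every case, at least $D/4$ loose out-edges of $v$ have a head other than $c$. Put
$$\ell=\max\Big\{1,\Big\lfloor\frac{D}{400\kappa_v}\Big\rfloor\Big\},\qquad\text{so that}\qquad\frac{D}{800\kappa_v}\le\ell\le\frac{n}{400Q}.$$
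Among those edges, let $J$ consist of the $\ell$ with the smallest $\beta$. Then $\sum_{e\in J}\beta(e)\le1/20$. For $\ell=1$ this holds by looseness, and otherwise the sum is at most $4\ell\beta_v/D\le1/100$.

**Spare nodes.** Call a node $z\notin K\cup\{v\}$ *spare* if $\tau(z)\le16Q/n$ and $d_{\rm out}(z)\le8\bar d$. Each of these two inequalities fails for at most $n/8$ nodes, and $|K|+1\le n/4$. So at least $n/2$ nodes are spare.

Choose a set $X$ of $\ell$ spare nodes such that either all or none of them are out-neighbors of $v$. Choose one further spare node $y$.

**The graph $G'$.** Add whichever of the edges
$$(v,x),\quad(x,y),\quad(y,c)\qquad(x\in X)\tag{11}$$
are absent. Then restore the degrees of the nodes in $K$ as follows.

1. If $(y,c)$ was added, delete $(a,c)$ and add an edge $(a,z)$.
2. If the edges $(v,x)$ were added and $v\in K$, delete $J$. For each $(v,u)\in J$, add an edge $(z_u,u)$.

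Here $z$ and the $z_u$ are distinct spare nodes outside $X\cup\{y,a\}$, chosen so that no loop or parallel edge arises. Such choices exist for two reasons. First, $a\notin H$, and in step 2 each $u\notin H$ because $(v,u)$ is loose and $v\in K$. So each of these nodes has fewer than $n/8$ neighbors. Second, we choose at most $2\ell+2\le n/100$ spare nodes in total.

No edge of (11) is deleted. In each adjacency list, replacements take the positions of the deleted entries, and all other new entries are appended. Entries are appended only at the chosen spare nodes, and at $v$ if $v\notin K$. In particular, all degrees in $K$ are unchanged.

**The executions usually agree.** Run the algorithm on $G$ and $G'$ with the same random bits. An answer can differ only if the execution on $G$ touches a chosen spare node, reads $(a,c)$, reads an edge of $J$, or touches $v$ in the case $v\notin K$. The probability of this is at most
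$$4\ell\cdot\frac{16Q}{n}+\frac3{20}\le0.31.\tag{12}$$

**The PPR value increases.** Consider the paths counted in $r^s(v)$ that avoid $c$. All their edges have tails in $U\subset K$, and none is deleted, so these paths keep their weights. The paths counted in $r^t(c)$ use only fixed edges, so they also keep their weights.

Join a path of the first kind to a path of the second kind through $v\to x\to y\to c$, with $x\in X$. Different choices give different paths, since the first exit from $U$ locates the junction. In $G'$, the out-degree of $v$ is at most $2D$, and those of $x$ and $y$ are at most $9\bar d$. Therefore
$$\pi'_s(t)\ge\alpha\cdot\frac r2\cdot\frac{(1-\alpha)\ell}{2D}\cdot\Big(\frac{1-\alpha}{9\bar d}\Big)^2\rho\ \ge\ \frac{\alpha(1-\alpha)^3\,r\rho}{259200\,\bar d^{\,2}\kappa_v}\ >\ 3\mu.$$

A $\frac12$-accurate estimate is at most $3\mu/2$ on $G$, and it exceeds $3\mu/2$ on $G'$. By validity, the two executions must differ with probability at least $1/3$. This contradicts (12). ∎

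## Appendix D. Proof of Theorem 3

**Part 1.** Fix the instance on $G$, and take the request set $\mathcal O$ of Lemma 1 with $\lambda=6$. On an input graph $G'$, the algorithm executes the queries of $\mathcal O$ in list order, and then the walks of $\mathcal O$. It compares every answer, including those inside walks, with the answer in $G$.

At the first disagreement, it runs Algorithm 3 afresh with $\epsilon=\frac12$ and $p_{\rm fail}=\frac16$. If there is no disagreement, it outputs the PPR values of $G$. Its expected cost on $G$ is $O(\Gamma)$.

For correctness, it suffices to show that an inaccurate output of the second kind has probability at most $1/6$. If $|\pi'_s(t)-\pi_s(t)|\le\mu(s,t)/3$ for all pairs, then $\mu'(s,t)\ge2\mu(s,t)/3$, and the values of $G$ are $\frac12$-accurate for $G'$. So suppose that some pair $(s,t)$ violates this inequality.

We may assume that all queries in $\mathcal O$ agree. Then the vectors in (4), at phases $i=i_s^*$ and $j=j_t^*$, are the same in both graphs. Both phases are finite, since otherwise (4) gives $\pi'_s(t)=\pi_s(t)$.

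Let $\xi_v$ be the probability that a walk from $v$ in $G'$ meets a disagreement. Coupling the walks in the two graphs and using (4), we get
$$\mu(s,t)/3<|\pi'_s(t)-\pi_s(t)|\le2^{-j}\sum_vr^s(v)\xi_v.$$
The probability that no walk meets a disagreement is at most
$$\prod_v(1-\xi_v)^{k_v}\le\exp\Big(-2^i\sum_vr^s(v)\xi_v\Big)\le e^{-2^{i+j}\mu(s,t)/3}\le e^{-2}<\frac16.$$

**Part 2.** We use coupon collecting. A logarithmic factor also appears in the worst-case single-source lower bound of [9].

Let $l$ be even and $M=l^2$. For $c\in[l]^M$, let $G_c$ have nodes $s$, $u_{i,a}$ and $t_a$ for $i\in[M]$ and $a\in[l]$, together with a 2-cycle. The $i$-th out-neighbor of $s$ is $u_{i,c_i}$. Each $u_{i,a}$ points to $t_a$, and each $t_a$ points into the 2-cycle. Take
$$\mathcal D=\{s\}\times\{t_1,\dots,t_l\},\qquad\delta=\alpha(1-\alpha)^2/(2l).$$
Then $\bar d\le2$ and $N=l+1$. The thresholds $\theta_s=\delta$ and $\rho\equiv1$ give $\Gamma\le N+1/\delta=O(l)$. Every query can be answered by inspecting at most one coordinate of $c$.

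Draw a uniform subset $I\subset[l]$ of size $l/2$, and draw the $c_i$ independently and uniformly from $I$. We have
$$\pi_s(t_a)=\alpha(1-\alpha)^2\,|\{i:c_i=a\}|/M.$$
This is zero for $a\notin I$. By (1), with probability $1-o(1)$ it is at least $2\delta$ for every $a\in I$. Hence the algorithm's estimates determine $I$ with probability at least $\frac23-o(1)$.

Suppose its expected cost were at most $(l\ln l)/40$ on every $G_c$. Stop it after $(l\ln l)/4$ queries. By Markov's inequality, it still recovers $I$ with probability at least $\frac23-\frac1{10}-o(1)$.

However, each newly inspected coordinate is an independent uniform sample from $I$. Collecting all $l/2$ elements takes $(\frac12+o(1))\,l\ln l$ samples with probability $1-o(1)$. So, with probability $1-o(1)$, the first $(l\ln l)/4$ samples miss an element of $I$. Given such samples, $I$ is uniform among the sets of size $l/2$ containing them, and there are at least $l/2$ such sets. The probability of recovering $I$ is therefore $o(1)$, a contradiction.

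Thus, for all large even $l$, some $G_c$ requires $\Omega(l\log l)=\Omega(\Gamma\log N)$ expected queries. ∎
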